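# Matrix Completion without Knowing the Regularizer

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the completion of a bounded $n\times n$ matrix from about $dn$ noisy entries, under a constraint given by any norm that is invariant under permutations of rows and of columns. Existing estimators for general constraints take the norm as input. We show that for $d=O(\log n)$ a single polynomial-time estimator, which is never told the norm, is optimal for all such norms at once in the low-degree model of computation. Its error is bounded by a *spectral modulus*: the largest mean square of a feasible matrix with spectral norm at most $n/\sqrt d$. For Bernoulli observations, no polynomial estimator of degree $n^c$ improves on this rate, even one designed for the given norm. The bounds agree up to absolute constants and an additive $O(1/d)$, which becomes $O(n^{-1/2})$ for norms that are also invariant under sign changes. The estimator can beat nuclear norm regularization by a power of $d$. Finally, the range is sharp: once $d/\log n\to\infty$, no estimator of any complexity attains the modulus for all norms.

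## 1 Introduction

Matrix completion is ill-posed without a structural assumption, and the usual assumption is low rank. Gunasekar, Ravikumar and Ghosh (2014) proposed a broader framework. In it, the observations come from an exponential family and the structure is encoded by a decomposable norm $\mathcal R$, which is used to regularize the likelihood. Gunasekar, Banerjee and Ghosh (2015) extended the analysis to general norms. In both works the analyst must know $\mathcal R$ and be able to optimize with it.

The regularizers in these examples share a symmetry: they ignore the order of the rows and of the columns. We ask three questions about this class of norms. The *first question* is what error an efficient estimator can achieve for a given norm. The minimax risk is not the answer, since it can be far smaller. The *second question* is whether the estimator needs to know the norm at all. The *third question* is whether the nuclear norm already serves as a universal choice.

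We answer the first question with a geometric quantity, the spectral modulus of the constraint. The answer to the second depends on the sample size. With $O(n\log n)$ observations the norm is not needed, and with any larger order of observations it is. The answer to the third is no.

The estimator rests on a short observation. Partition the rows and the columns, and let $\bar M$ be the matrix of block averages of the target $M$. Then $\bar M$ is an average of permuted copies of $M$. Hence $(M-\bar M)/2$ lies in *every* invariant norm ball that contains $M$. It therefore suffices to find a partition for which $M-\bar M$ has small spectral norm, and this can be done from the data alone.

### 1.1 Notations and Preliminaries

We write $\|A\|$ and $\|A\|_F$ for the spectral and Frobenius norms. For an $m\times m$ matrix, $|A|_{\rm op}$, $|A|_F$ and $|A|_*$ are the spectral, Frobenius and nuclear norms *divided by $m$*, and $\langle A,A'\rangle=m^{-2}\sum_{ij}A_{ij}A'_{ij}$. Thus $|A|_F^2$ is the mean square entry, and $\langle A,A'\rangle\le|A|_{\rm op}|A'|_*$. The all-ones matrix is $J$. The letters $c,C$ denote positive absolute constants that may change from line to line.

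**Definition 1 (Spectral modulus).** For a compact convex set $K\ni0$ of matrices,
$$\omega_K(\delta)=\max\{|A|_F^2: A\in K,\ |A|_{\rm op}\le\delta\}.$$

Scaling a matrix toward zero shows that
$$\omega_K(\delta')\le(1+\delta'^2/\delta^2)\,\omega_K(\delta).\tag{1}$$

**Definition 2 (Low-degree estimator).** An estimator has degree $D$ if, for each set $\Omega$ of observed positions, each of its entries is a polynomial of degree at most $D$ in the observed values. The coefficients may depend arbitrarily on $\Omega$ and on the constraint.

## 2 Matrix Completion under Invariant Constraints

Let $M\in[-1,1]^{n\times n}$ with $n\ge3$, and let $X$ have independent entries with $\mathbb EX=M$. Each position belongs to $\Omega$ with probability $p=d/n$, independently of everything else, where $1\le d\le n$. We observe $\Omega$ and the matrix $\mathcal P_\Omega(X)$, which agrees with $X$ on $\Omega$ and is zero elsewhere. The *risk* of an estimator $\widetilde M$ is $\mathbb E|\widetilde M-M|_F^2$.

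### 2.1 Applications

For an exponential family with log-partition function $G$ and natural parameters $\Theta$, the target is the mean matrix $M=g(\Theta)$, where $g=G'$ acts entrywise. After rescaling the data, our upper bounds apply whenever the parameters lie in a compact subset of the interior of the domain of $G$. This covers Gaussian, binomial, Poisson and exponential data. By *Bernoulli observations* we mean $X_{ij}\in\{-1,1\}$.

### 2.2 Discussion and directions for future work

Describing a risk by a modulus of continuity goes back to Donoho and Liu (1991). The closest precedent for our result is Donoho, Johnstone, Kerkyacharian and Picard (1995). They show that one thresholding rule attains a sup-norm modulus on all solid orthosymmetric sets of sequences. Neykov (2026) gives efficient, nearly minimax estimators for known symmetric norm balls of vectors. Permuting rows and columns is a much weaker symmetry, and it leaves room for computational gaps (Remark 1).

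Fitting in spectral norm is the principle of the matrix Dantzig selector (Candès and Plan, 2011). Our partition is a spectral form of weak regularity (Frieze and Kannan, 1999; Szegedy, 2011). Block models fitted in cut norm were used for graphon estimation by Borgs, Chayes, Cohn and Ganguly (2021). The standard efficient estimator that needs no knowledge of the structure is singular value thresholding (Chatterjee, 2015; Xu, 2018). Its guarantees rest on low-rank approximation, and Corollary 1 goes beyond them.

Our low-degree bound uses the cumulant method of Schramm and Wein (2022). Luo and Gao (2024) used that method to show that singular value thresholding is optimal for block models with at most $\sqrt n$ blocks, up to a factor $D^4$. Sohn and Wein (2025) obtained sharp thresholds at polynomial degree for spiked and block models. Even, Giraud and Verzelen (2025) treated several problems with latent permutations. These works concern particular models, whereas ours covers every invariant norm.

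Our results have the following limits.

- The constraint is placed on the mean matrix. For natural parameters outside the Gaussian family we treat only low rank.
- The lower bounds use Bernoulli observations. They identify the worst case over noise laws, and a particular family may be easier.
- A low-degree bound is evidence of computational hardness, not a proof of it. Our estimator runs in polynomial time, but we do not claim that it has low degree.

Rectangular matrices and rates for individual families are natural next steps.

## 3 Main Result and Consequences

**Assumption 1 (Invariant constraint).** The target lies in a closed convex set $K\subseteq[-1,1]^{n\times n}$ such that $K=-K$ and $PKQ^\top=K$ for all permutation matrices $P,Q$.

The basic example is $K=\{A:\mathcal R(A)\le\rho,\ \max_{ij}|A_{ij}|\le1\}$ for a permutation-invariant norm $\mathcal R$. The norm need not be decomposable or efficiently computable. We call $K$ *sign-invariant* if it is also preserved by negating any row or column. The nuclear norm, the $\ell_1/\ell_q$ norms and the low-rank plus sparse norm all give sign-invariant constraints.

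**Assumption 2 (Noise).** For a known $b\ge1$, $\mathbb E|X_{ij}|^3\le b^3$ for all $i,j$.

### 3.1 An Estimator for All Invariant Constraints

We start from an estimate that is accurate in spectral norm.

**Lemma 1.** *Under Assumption 2, for any $0<d\le n$, a randomized polynomial-time algorithm returns $Z\in[-1,1]^{n\times n}$ with $\mathbb E|Z-M|_{\rm op}^2\le Cb^2/d$.*

Put $\bar d=\min\{d,\log n\}$, $\bar p=\bar d/n$ and $\eta=(20/\bar d)^{1/2}$. The estimator $\widehat M$ is defined in three steps.

1. Keep each observation with probability $\bar d/d$. Assign each kept observation to $\Omega_1$ or $\Omega_2$ by a fair coin. Compute $Z$ from $\Omega_1$.
2. Let the columns of $V$ be the right singular vectors of $Z$ with singular value above $\eta n$. Round each entry of $F=ZV/\sqrt n$, independently and without bias, to one of the two nearest multiples of $\eta$. Put two row indices in the same cell if their rounded rows coincide. Partition the columns in the same way using $Z^\top$.
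3. Let $\Pi,\Pi'$ be the orthogonal projections that average within row cells and within column cells. Return
$$\widehat M=\Pi Y\Pi',\qquad Y=\frac{2-\bar p}{\bar p}\,\mathcal P_{\Omega_2}(X).$$

For comparison, when $K$ is known, let $\widehat M_K$ minimize $|A-Z|_{\rm op}$ over $A\in K$, with $Z$ computed from all the data.

### 3.2 Main Results

**Theorem 1.** *Under Assumptions 1 and 2,*
$$\mathbb E|\widehat M-M|_F^2\le Cb^2\Big(\omega_K(\bar d^{-1/2})+n^{-1/2}\Big),\qquad \mathbb E|\widehat M_K-M|_F^2\le Cb^2\,\omega_K(d^{-1/2}).$$

Since $\widehat M$ does not depend on $K$, the first bound holds for the smallest admissible set, $\operatorname{conv}\{\pm PMQ^\top\}$.

**Theorem 2.** *Let $D\ge1$ and $(dD^2)^5\log n\le cn$. For every $K$ as in Assumption 1 and every degree-$D$ estimator $\widetilde M$, with Bernoulli observations,*
$$\sup_{M\in K}\mathbb E|\widetilde M-M|_F^2\ge c\,\big(\omega_K(d^{-1/2})-2/d\big).$$
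*If $K$ is sign-invariant, the term $2/d$ can be omitted.*

For polylogarithmic $D$, this matches $\widehat M_K$ for all $d\le n^{1/5-\varepsilon}$, up to the additive term. By (1), it also matches $\widehat M$ whenever $d=O(\log n)$. The next theorem places no restriction on computation. It shows that the scale $\bar d^{-1/2}$ cannot be improved without knowledge of $K$.

**Theorem 3.** *Let $d\le n/2$ and $C\le B\le n^{1/4}$. For every estimator $\widetilde M$ there are a set $K$ as in Assumption 1 and a target $M\in K$ such that, with Bernoulli observations,*
$$\omega_K\big(B^{-3}\bar d^{-1/2}\big)\le CB^{-3}\qquad\text{and}\qquad \mathbb E|\widetilde M-M|_F^2\ge cB^{-2}.$$

In particular, for $C\log n\le d\le n/2$, every estimator exceeds $\omega_K(d^{-1/2})$ by a factor $c(d/\log n)^{1/6}$ on some $K$.

### 3.3 Corollaries

**Corollary 1 (Beyond the nuclear norm).** *Let $d\ge C$, and let $n\ge e^d$ be a multiple of $\lfloor e^{\sqrt d}\rfloor$. There is a target $M$ on which $\widehat M$ has risk at most $Cb^2d^{-1/4}$, while*
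$$|A-M|_F^2\ge d^{-1/6}/16\qquad\text{whenever }|A|_*\le e^{\sqrt d/4}.$$

With Bernoulli data, a minimizer of $|\Omega|^{-1}\sum_\Omega(X_{ij}-A_{ij})^2+\lambda|A|_*$ has $|A|_*\le1/\lambda$, by comparison with $A=0$. It therefore suffers the slower rate for every $\lambda\ge e^{-\sqrt d/4}$, including the usual $\lambda\gtrsim d^{-1/2}$.

**Corollary 2 (Low-rank natural parameters).** *Let $M=g(\Theta)$, where $\Theta$ has rank at most $r$ and its entries lie in an interval on which $0<g_-\le g'\le g_+$. Under Assumption 2, without knowledge of $r$ or $g$,*
$$\mathbb E|\widehat M-M|_F^2\le Cb^2\Big(\frac{g_+}{g_-}\cdot\frac r{\bar d}+n^{-1/2}\Big).$$

**Corollary 3 (Bounded VC dimension).** *Fix $v\ge2$. Let $K$ be the convex hull of all $\pm A$, where the rows of $A\in\{0,1\}^{n\times n}$ form a set system of VC dimension at most $v$. For $1\le d\le c_vn$, the modulus in Theorems 1 and 2 satisfies $\omega_K(d^{-1/2})\asymp_v d^{-1/(v+1)}$.*

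**Remark 1.** The modulus can be much larger than the minimax risk. Take a Hadamard matrix of order $m\in[d,2d)$ with $m\mid n$, and repeat each row and column $n/m$ times. Let $K$ be the convex hull of its permuted copies and their negatives. Then $\omega_K(d^{-1/2})=1$.

On the other hand, the Euclidean projection of $Y_0=p^{-1}\mathcal P_\Omega(X)$ onto $K$ has squared error at most $2\max_A\langle Y_0-M,A\rangle$, where $A$ ranges over at most $2m^{2n}$ vertices. For Bernoulli data, each inner product is a centered sum with variance at most $1/(dn)$ and independent terms bounded by $2/(dn)$. Bernstein's inequality bounds the risk by $C\sqrt{\log(2d)/d}$.

## 4 Proof

The lemmas are proved in Appendix A.

### 4.1 Proof of Theorem 1

Write $\bar M=\Pi M\Pi'$.

**Lemma 2.** *Each of the two partitions has at most $n^{1/4}$ cells, and $\mathbb E|M-\bar M|_{\rm op}^2\le Cb^2/\bar d$.*

The projection $\Pi$ is the average of the permutation matrices that preserve every row cell, and likewise for $\Pi'$. Hence $\bar M\in K$ and $(M-\bar M)/2\in K$. By (1),
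$$|M-\bar M|_F^2\le4\big(1+\bar d\,|M-\bar M|_{\rm op}^2\big)\,\omega_K(\bar d^{-1/2}).$$
By Lemma 2, the expectation is at most $Cb^2\omega_K(\bar d^{-1/2})$.

Now condition on $\Omega_1$, its observed values and the partitions. Each position outside $\Omega_1$ lies in $\Omega_2$ independently with probability $\bar p/(2-\bar p)$. So $Y$ has mean $M-\mathcal P_{\Omega_1}(M)$ and independent entries of variance at most $2b^2/\bar p$. The map $A\mapsto\Pi A\Pi'$ is an orthogonal projection of rank at most $\sqrt n$. Therefore
$$\mathbb E|\widehat M-\bar M|_F^2\le\frac{2b^2\sqrt n}{\bar pn^2}+\frac{\mathbb E|\Omega_1|}{n^2}\le Cb^2n^{-1/2}.\tag{2}$$
The matrices $\widehat M-\bar M$ and $M-\bar M$ are orthogonal, which gives the first bound.

For the second, $(\widehat M_K-M)/2$ lies in $K$ and has normalized spectral norm at most $|Z-M|_{\rm op}$. Apply (1) and Lemma 1. ∎

### 4.2 Proof of Theorem 2

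We hide an extremal matrix by random permutations and bound the resulting cumulants. With $c$ small, the hypothesis forces $n$ to be large.

**Step 1: creating sign symmetry.** Let $\Delta\in K$ attain $\omega=\omega_K(d^{-1/2})$. Put $N=I-J/n$ and $\Delta^\circ=N\Delta N$. The decomposition
$$\Delta=\Delta^\circ+(J/n)\Delta+N\Delta(J/n)$$
is orthogonal. Its last two terms have rank at most one and normalized spectral norm at most $d^{-1/2}$. Thus $|\Delta^\circ|_F^2\ge\omega-2/d$.

If $K$ is sign-invariant, applying random row and column signs to $\Delta$ gives $\mathbb E|\Delta^\circ|_F^2=(1-1/n)^2\omega$, so we may assume $|\Delta^\circ|_F^2\ge\omega/4$. In either case it suffices to bound the risk below by $c|\Delta^\circ|_F^2$.

Let $m=\lfloor n/2\rfloor$, and let $S$ be the $m\times n$ matrix with rows $(e_{2a-1}-e_{2a})^\top/\sqrt2$. For a uniform permutation $P$,
$$\mathbb EP^\top S^\top SP=\frac m{n-1}N.$$
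After permuting $\Delta$, we may therefore assume that $W_0=S\Delta S^\top/2$ has $\|W_0\|_F^2\ge\|\Delta^\circ\|_F^2/16$. The entries of $W_0$ lie in $[-1,1]$, and $|W_0|_{\rm op}\le2d^{-1/2}$.

The map $\Phi(W)=2S^\top WS$ replaces each entry $w$ by the block $\begin{pmatrix}w&-w\\-w&w\end{pmatrix}$, and pads with zeros if $n$ is odd. We have $S^\top S=(I-P_0)/2$, where $P_0$ swaps the members of each pair. Hence $\Phi(W_0)=S^\top S\Delta S^\top S\in K$. Permuting or negating rows and columns of $W_0$ merely permutes those of $\Phi(W_0)$, so the result stays in $K$.

**Step 2: the prior.** Put $W=c_1W_0$ for a small absolute constant $c_1\le1/2$, and let $\mu=(6d)^{-1/2}$.

**Lemma 3.** *The rows and the columns of $W$ can each be partitioned into $q$ groups of size at most $2k$, where $k=m/q\le Cd\log n$, so that $\|W_{\mathcal A\mathcal B}\|\le\mu\sqrt{|\mathcal A||\mathcal B|}$ for every row group $\mathcal A$ and column group $\mathcal B$.*

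Call the $2m$ row and column indices of $W$ *vertices*. Permute each group uniformly and independently, and let the *label* $z_a$ be the image of vertex $a$. Give each vertex an independent uniform sign $s_a$. The prior is
$$M=\Phi(\widetilde W),\qquad \widetilde W_{aa'}=s_as_{a'}W_{z_az_{a'}}.$$
It is supported in $K$, and $|M|_F^2\ge c|\Delta^\circ|_F^2$ always.

View each position $e\in[2m]^2$ as one of four parallel edges between a row vertex $a$ and a column vertex $a'$, so that $M_e=\pm\widetilde W_{aa'}$. Fix an edge $e_0$ and put $x=M_{e_0}$. We will show that every degree-$D$ estimator $f$ of $x$ satisfies
$$\mathbb E(f-x)^2\ge\tfrac12\mathbb Ex^2.\tag{3}$$
Summing over $e_0$ then proves the theorem.

**Step 3: reduction to cumulants.** This step follows Schramm and Wein (2022). For a set $\alpha$ of positions, write $M^\alpha=\prod_{e\in\alpha}M_e$, and let $\kappa_\alpha$ be the joint cumulant of $x$ and $(M_e)_{e\in\alpha}$. It vanishes if $\alpha$ contains a padded position. The moment–cumulant relation gives
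$$\mathbb E[xM^\beta]=\sum_{\alpha\subseteq\beta}\kappa_\alpha\,\mathbb EM^{\beta\setminus\alpha}.$$
Define
$$\psi_e=\frac{X_e-M_e}{1-M_e^2},\qquad u=\sum_{\alpha\subseteq\Omega,\ |\alpha|\le D}\kappa_\alpha\psi^\alpha.$$
Given $M$, the $\psi_e$ are independent and centered, with $\mathbb E[\psi_eX_e\mid M]=1$ and $\mathbb E[\psi_e^2\mid M]\le4/3$. It follows that $\mathbb E[uX^\beta\mid\Omega]=\mathbb E[xX^\beta]$ for all $\beta\subseteq\Omega$ with $|\beta|\le D$.

Since $X_e^2=1$, we may take $f$ multilinear, so $\mathbb E[uf]=\mathbb E[xf]$. Consequently
$$\mathbb E(f-x)^2\ge\mathbb Ex^2-\mathbb Eu^2,\qquad \mathbb Eu^2\le\sum_{|\alpha|\le D}(4p/3)^{|\alpha|}\kappa_\alpha^2.\tag{4}$$

**Step 4: bounding one cumulant.** Let $\Gamma$ be the multigraph formed by $\alpha$ and an additional copy of $e_0$. Then
$$\kappa_\alpha=\sum_\pi(-1)^{|\pi|-1}(|\pi|-1)!\prod_{\gamma\in\pi}\mathbb EM^\gamma,\tag{5}$$
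where $\pi$ ranges over partitions of the edges of $\Gamma$. Because of the random signs, a partition contributes only if all degrees are even in each of its parts. Assume $\kappa_\alpha\ne0$. Then all degrees in $\Gamma$ are even.

Call a vertex of $\Gamma$ *plain* if it has degree two, is not an endpoint of $e_0$, and is the only vertex of $\Gamma$ in its group. Call the other vertices *special*. No cycle consists entirely of plain vertices, since its variables would be independent of the rest and $\kappa_\alpha$ would vanish.

Hence $\alpha$ splits into $t$ *threads*, with $1\le t\le D$. A thread is a path with plain interior vertices and special, possibly equal, endpoints. Let the lengths of the threads be $\ell_1,\dots,\ell_t$. A contributing partition never splits a thread.

Condition on the labels of the special vertices. The plain labels remain independent and uniform on their groups. Average the product of the entries of $W$ along a thread of length $\ell\ge2$. The result is an inner product of two functions bounded by one, with $\ell-2$ operators between them. Each operator is a block of $W$ acting between $L^2$ spaces of uniform measures, so its norm is at most $\mu$ by Lemma 3. The average is therefore at most $\mu^{\ell-2}$ in absolute value. This bound also holds for $\ell=1$.

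The weights $(|\pi|-1)!$ in (5) count ordered partitions in which the part containing the additional edge comes first. At most $(t+1)^t$ of these keep all threads intact. Thus
$$|\kappa_\alpha|\le\mathbb E|x|\,(t+1)^t\prod_{j=1}^t\mu^{\ell_j-2}.\tag{6}$$

**Step 5: counting.** There are at most $4^\ell m^{\ell-1}$ threads of length $\ell$ with given endpoints. Since $pm\le d/2$, their total weight in (4) is at most
$$w:=\sum_{\ell\ge1}4^\ell m^{\ell-1}(4p/3)^\ell\mu^{2\ell-4}\le\frac1{m\mu^4}\sum_{\ell\ge1}(4/9)^\ell\le\frac{36d^2}m.$$

The degrees in $\alpha$ of the special vertices sum to $2t$. The endpoints of $e_0$ contribute at least one each, and every other special vertex contributes at least two. So there are at most $t-1$ other special vertices. A group that contains a special vertex but no endpoint of $e_0$ contributes at least four. So there are at most $(t-1)/2$ such groups.

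List these groups, then the other special vertices, and then the $2t$ thread endpoints, allowing repetitions. The number of choices is at most
$$(2q)^{(t-1)/2}\,\big((t+3)k\big)^{t-1}\,(t+1)^{2t}.$$
Combining this with (4) and (6) gives
$$\mathbb Eu^2\le\mathbb Ex^2\sum_{t\ge1}\theta^t,\qquad \theta=C\sqrt q\,kD^5w\le CD^5d^{5/2}\sqrt{\frac{\log n}n}.$$
The hypothesis makes $\theta\le1/3$, which proves (3). ∎

### 4.3 Proof of Theorem 3

**Case 1: $d\le\log n$.** Let $k=\lceil4d\rceil$ and $K=\{A\in[-1,1]^{n\times n}:|A|_*\le\sqrt k\}$. Then $\omega_K(\delta)\le\delta\sqrt k$, which gives the first inequality.

Split the columns into $k$ sets of size at most $n/k+1$. Let $M$ equal an independent uniform sign on each pair consisting of a row and a set. Then $M$ has rank at most $k$, so $M\in K$. Each sign is unobserved with probability at least $1-p(n/k+1)\ge1/4$. The Bayes risk is therefore at least $1/4$.

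**Case 2: $d>\log n$.** We add to a random sign matrix a low-rank matrix that identifies its rows and columns.

Let $m\ge2$ divide $n$, and suppose $k=\lceil B^2\log m\rceil\le m$. Take independent $m\times k$ standard Gaussian matrices $U,V$ and an independent $m\times m$ matrix $H$ of uniform signs. Put $T=UV^\top/\sqrt k$, and let $L$ be $T$ with its entries clipped to $[-B,B]$. Write $A^\uparrow$ for $A$ with each row and column repeated $n/m$ times. This operation preserves the normalized norms and inner product. Define
$$M=\frac{(H+L)^\uparrow}{2B},\qquad K=\operatorname{conv}\{\pm PMQ^\top\}.\tag{7}$$

**Lemma 4.** *If $B\ge C$, then with probability at least $0.9$,*
$$|T|_F\le C,\qquad |T-L|_F\le\frac CB,\qquad |H|_{\rm op}\le\frac C{\sqrt m},\qquad \omega_K\Big(\frac1{B^3\sqrt{\log m}}\Big)\le\frac C{B^3}.$$

Apply this with $m=n$. Given $T$ and the data, each unobserved $H_{ij}$ is a uniform sign. Hence the loss
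$$\Lambda=n^{-2}\sum_{ij}\min\{1,\,4B^2(\widetilde M_{ij}-M_{ij})^2\}$$
has expectation at least $(1-p)/2\ge1/4$. Since $\Lambda\le1$, the event of Lemma 4 contributes at least $0.15$ to this expectation. Some realization of $(H,T)$ in that event therefore has risk at least $0.15/(4B^2)$. ∎

### 4.4 Proofs of the Corollaries

**Corollary 1.** Take $m=\lfloor e^{\sqrt d}\rfloor$ and $B=d^{1/12}$ in (7), and fix a realization satisfying Lemma 4. Since $B^6\log m\le d=\bar d$, Theorem 1 gives the risk bound. If $|A|_*\le e^{\sqrt d/4}$ and $d$ is large, then
$$\langle H^\uparrow,2B(M-A)\rangle\ge1-|T-L|_F-|H|_{\rm op}\big(\sqrt k\,|T|_F+2B|A|_*\big)\ge\tfrac12.$$
As $|H|_F=1$, this gives $|M-A|_F\ge1/(4B)$. ∎

**Corollary 2.** Put $E=M-\bar M$ and $E'=\Theta-\Pi\Theta\Pi'$. The product $(g(s)-g(t))(s-t)$ is at least $g_-(s-t)^2$, and also at least $(g(s)-g(t))^2/g_+$. Average these inequalities over pairs of entries in each block, sum over blocks with weights proportional to their sizes, and take the geometric mean. Since $E'$ has rank at most $2r$, we obtain
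$$\sqrt{g_-/g_+}\,|E|_F|E'|_F\le\langle E,E'\rangle\le\sqrt{2r}\,|E|_{\rm op}|E'|_F.$$
Also, $E'=0$ implies $E=0$. Thus $|E|_F^2\le2r(g_+/g_-)|E|_{\rm op}^2$. Apply Lemma 2 and (2). ∎

**Corollary 3.** By Haussler (1995), the rows of a generator $A$ have a net of size $C_v2^{jv}$ at normalized Hamming radius $2^{-j}$. Let $A_j$ replace each row by a nearest net point, and let $A_0=0$. Then $|A-A_j|_F\le2^{-j/2}$. Bounding the rank and Frobenius norm of successive differences gives $|A_j|_*\le C_v2^{j(v-1)/2}$. For $\Delta\in K$ with $|\Delta|_{\rm op}\le d^{-1/2}$, it follows that
$$|\Delta|_F^2\le\max_A|\langle A,\Delta\rangle|\le2^{-j/2}|\Delta|_F+C_vd^{-1/2}2^{j(v-1)/2}.$$
Taking $2^j\asymp d^{1/(v+1)}$ proves the upper bound.

For the lower bound, choose a prime $s\in[d^{1/(v+1)},2d^{1/(v+1)}]$. Let $A$ be the hyperplane–point incidence matrix of $v$-dimensional projective space over $\mathbb F_s$. Among any $v+1$ points of a hyperplane, one lies in the span of the others, so the VC dimension is at most $v$.

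The order of $A$ lies in $[s^v,2s^v]$, its density $\rho$ lies in $[1/(2s),1/s]$, and $\|A-\rho J\|=s^{(v-1)/2}$. Repeat the rows and columns of $(A-\rho J)/2$ equally, as often as they fit, and pad with zeros. The result lies in $K$, has normalized spectral norm at most $s^{-(v+1)/2}\le d^{-1/2}$, and has mean square at least $c/s$. ∎

## Appendix A. Proofs of Lemmas

### A.1 Proof of Lemma 1

We use Theorem 2.1 of Le, Levina and Vershynin (2017). Consider a graph on $n'$ vertices with independent edges and adjacency matrix $A$, and put $a'=n'\max_{ij}\mathbb EA_{ij}$. With probability at least $1-n'^{-3}$, the following holds. If deleting the edges at some set of at most $10n'/a'$ vertices leaves an adjacency matrix $A'$ of maximum degree $h$, then $\|A'-\mathbb EA\|\le C(\sqrt{a'}+\sqrt h)$.

Now let $A$ be an $n\times n$ matrix of independent $\{0,1\}$ entries with means at most $a/n$. If $a<1$, put $A'=0$, so that $\|A'-\mathbb EA\|\le\sqrt a$. Otherwise, obtain $A'$ by zeroing every row and column with more than $6a$ ones.

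A given row is zeroed with probability at most $2^{-6a}$. So the probability that $n/a$ or more rows are zeroed is at most $(ea2^{-6a})^{n/a}\le2^{-4n}$, and the same holds for columns. The cited theorem, applied to the bipartite graph of $A$, gives $\|A'-\mathbb EA\|\le C\sqrt a$ with probability at least $1-Cn^{-3}$.

Round each $X_{ij}/b$, independently and without bias, to an adjacent integer $\xi_{ij}$. For $l\ge1$, let $A^{\pm l}$ indicate the observed positions with $\pm\xi_{ij}\ge l$. Then
$$M=\frac bp\sum_{l\ge1}\big(\mathbb EA^{l}-\mathbb EA^{-l}\big).$$
By Markov's inequality, the entries of $A^{\pm l}$ have means at most $a_l/n$, where $a_l=8dl^{-3}$.

Replace each expectation in this sum by the corresponding $A'$, and call the result $Z_0$. Only $O(n^{1/3})$ terms are nonzero. Since $\sum_l\sqrt{a_l}\le C\sqrt d$, we have $|Z_0-M|_{\rm op}\le Cb/\sqrt d$ with probability at least $1-Cn^{-2}$.

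Let $Z$ minimize $|Z-Z_0|_{\rm op}$ over $[-1,1]^{n\times n}$, to accuracy $d^{-1/2}$. This is a semidefinite program. On the event above, $|Z-M|_{\rm op}\le Cb/\sqrt d$. Off it, $|Z-M|_{\rm op}\le2$. Taking expectations completes the proof. ∎

### A.2 Proof of Lemma 2

Condition on $Z$. Since $|Z|_F\le1$, the matrix $V$ has $k\le\eta^{-2}\le\sqrt n$ columns. Each row of $F$ has Euclidean norm at most one. Let $\widetilde F$ be the rounded matrix. The rows of $\widetilde F/\eta$ are integer vectors of norm at most $\eta^{-1}+\sqrt k\le2/\eta$. The number of such vectors is at most
$$e^{4/\eta^2}\Big(\sum_{z\in\mathbb Z}e^{-z^2}\Big)^k\le e^{5/\eta^2}\le n^{1/4}.$$

The entries of $E=F-\widetilde F$ are independent, centered and bounded by $\eta$. The diagonal entries of $E^\top E$ are at most $n\eta^2$, and each off-diagonal entry has second moment at most $n\eta^4$. Hence
$$\mathbb E\|E\|^2\le n\eta^2+k\sqrt n\,\eta^2\le2n\eta^2.$$
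Since $(I-\Pi)\widetilde F=0$,
$$|(I-\Pi)Z|_{\rm op}\le\eta+\|(I-\Pi)F\|/\sqrt n\le\eta+\|E\|/\sqrt n.$$
The same argument applies to the columns. The identity $Z-\Pi Z\Pi'=(I-\Pi)Z+\Pi Z(I-\Pi')$ then gives $\mathbb E|Z-\Pi Z\Pi'|_{\rm op}^2\le C\eta^2$. Finally,
$$|M-\bar M|_{\rm op}\le2|Z-M|_{\rm op}+|Z-\Pi Z\Pi'|_{\rm op},$$
and Lemma 1 applies with $\bar d/2$ in place of $d$. ∎

### A.3 Proof of Lemma 3

We use the following consequence of the matrix Chernoff bound (Tropp, 2012, Theorem 1.1). Let $\Sigma$ be a sum of independent positive semidefinite matrices of order at most $m$, each of norm at most $R$. Then $\|\Sigma\|\le e^2\|\mathbb E\Sigma\|+5R\log m$ with probability at least $1-m^{-4}$.

Let $q=\lfloor m/(C_1d\log m)\rfloor$ for a large constant $C_1$. Assign each row and each column independently to one of $q$ groups, uniformly. All group sizes lie in $[k/2,2k]$, except with probability at most $4qe^{-k/8}$.

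Apply the matrix bound to the outer products of the rows selected for $\mathcal A$, with $R=m$. This gives
$$\|W_{\mathcal A\cdot}\|^2\le e^2\|W\|^2/q+5m\log m.$$
Condition on the row groups, and apply it again to the columns of $W_{\mathcal A\cdot}$ selected for $\mathcal B$, with $R=2k$. This gives
$$\|W_{\mathcal A\mathcal B}\|^2\le C\big(\|W\|^2/q^2+k\log m\big).$$
With positive probability all these bounds hold together. In that case
$$\frac{\|W_{\mathcal A\mathcal B}\|^2}{|\mathcal A||\mathcal B|}\le C\Big(|W|_{\rm op}^2+\frac{\log m}k\Big)\le\frac{C(4c_1^2+1/C_1)}d\le\frac1{6d}.\qquad∎$$

### A.4 Proof of Lemma 4

We have $\mathbb ET_{ij}^2=1$ and $\mathbb E(T_{ij}-L_{ij})^2\le\mathbb ET_{ij}^4/B^2\le9/B^2$. Also $\mathbb E\|H\|$ and $\mathbb E\|V\|$ are at most $C\sqrt m$. By Markov's inequality, the first three bounds of the lemma and $\|V\|\le C\sqrt m$ hold together with probability at least $0.95$.

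We use the Hanson–Wright inequality (Rudelson and Vershynin, 2013) in the following form. If $\xi$ has $h$ independent standard Gaussian or uniform sign coordinates, $\|A\|\le C$ and $0<\varepsilon\le1$, then
$$\Pr\big(|\xi^\top A\xi-\operatorname{tr}A|>\varepsilon h\big)\le2e^{-c\varepsilon^2h}.$$

Fix $m\times m$ permutation matrices $P,Q$, and put $\tau=\operatorname{tr}P\operatorname{tr}Q/m^2$. On the event above, each of the following statements fails with probability at most $Ce^{-c\varepsilon^2mk}$.

- $|\langle H,PHQ^\top\rangle-\tau|\le\varepsilon$, by Hanson–Wright applied to $H$.
- $|\langle H,PTQ^\top\rangle|+|\langle T,PHQ^\top\rangle|\le2\varepsilon$, by Hoeffding's inequality given $T$.
- $|\langle T,PTQ^\top\rangle-\tau|\le2\varepsilon$. Indeed, with $R=V^\top Q^\top V/m$, the inner product equals $\operatorname{tr}(U^\top PUR)/(mk)$. By Hanson–Wright in $U$, it is within $\varepsilon$ of $\operatorname{tr}P\operatorname{tr}R/(mk)$. By Hanson–Wright in $V$, $\operatorname{tr}R/k$ is within $\varepsilon$ of $\operatorname{tr}Q/m$.

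Take $\varepsilon=C'/B$ with $C'$ large. Since $k\ge B^2\log m$, a union bound over the $(m!)^2$ pairs costs probability at most $0.05$. The two occurrences of $\tau$ cancel, so $|\langle H-T,P(H+T)Q^\top\rangle|\le C/B$. Using $|T-L|_F\le C/B$, we obtain
$$|\langle H-T,P(H+L)Q^\top\rangle|\le C/B\qquad\text{for all }P,Q.\tag{8}$$

By Birkhoff's theorem, (8) extends to doubly stochastic $P,Q$. For $n\times n$ permutation matrices $P,Q$, we have
$$\langle A^\uparrow,PA'^\uparrow Q^\top\rangle=\langle A,\bar PA'\bar Q^\top\rangle,$$
where $\bar P,\bar Q$ are the doubly stochastic matrices formed by the block sums of $P,Q$ times $m/n$. Hence $|\langle(H-T)^\uparrow,\Delta\rangle|\le C/B^2$ for all $\Delta\in K$.

Finally, let $\Delta\in K$ satisfy $|\Delta|_{\rm op}\le\delta=B^{-3}(\log m)^{-1/2}$. Since $\Delta$ is an average of the matrices $\pm PMQ^\top$, we may permute and negate it so that $|\Delta|_F^2\le\langle M,\Delta\rangle$. Also $|\Delta|_F\le|M|_F\le C/B$. Writing $H+L=(H-T)+2T+(L-T)$ gives
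$$2B|\Delta|_F^2\le\frac C{B^2}+2\delta\sqrt k\,|T|_F+|L-T|_F|\Delta|_F\le\frac C{B^2}.$$
This is the last bound of the lemma. ∎
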